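# A Robust Multilevel Schwarz Preconditioner Built in Logarithmic Parallel Time for Matrices with Bounded Local Coarse Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral coarse spaces make two-level Schwarz methods insensitive to the coefficients of the problem. The known bounds for their multilevel extensions grow exponentially with the number of levels, either in the condition number or in the number of sequential coarse solves. We show that robustness is compatible with optimal work and optimal parallel time. We consider symmetric positive definite matrices of order $n$ given as sums of local semi-definite matrices on a lattice of fixed dimension. We assume that, at every scale, some partition of unity gives a bounded number of large local eigenvalues. This partition of unity need not be known. We construct a preconditioner for which the preconditioned spectrum lies in $[3/4,1]$. Both its setup and its application take $O(n)$ operations and $O(\log n)$ parallel time. Relative energy error $\varepsilon$ is reached in parallel time $O(\log n+(\log\log(1/\varepsilon))^2)$ with $n\,(\log(n/\varepsilon))^{O(1)}$ operations. No bound depends on the contrast, and the order $\log n$ cannot be improved. Costs are counted in exact arithmetic, with unit cost for eigenproblems of bounded order.

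**Key words.** domain decomposition, multilevel, spectral coarse spaces, parallel complexity

**AMS subject classifications.** 65F08, 65N55, 65Y05

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be a sparse symmetric positive definite (SPD) matrix, assembled from local symmetric positive semi-definite (SPSD) matrices. We ask how fast
$$Ax=b$$
can be solved on a parallel machine by a method whose cost does not depend on the size of the coefficients.

Two-level Schwarz methods obtain this robustness from local generalized eigenproblems [1, 8, 9, 21]. Their scalability is limited by the coarse solve. Al Daas, Grigori, Jolivet, and Tournier [2] observed that the coarse matrix inherits local SPSD matrices, so that the GenEO construction of [21] can be repeated. Their bound on each level presupposes an exact solve on the next one, and their solver nests Krylov iterations. The number of sequential visits to the coarsest level is thus exponential in the number of levels, as it is for the cycle of Willems [23]. Bastian, Scheichl, Seelinger, and Strehlow [3] avoid nesting, but their condition number bound is exponential in the number of levels. With a bounded coarsening ratio, each of these guarantees a parallel time that is a power of $n$. The analysis [13] of the recent algebraic method [20] concerns two levels.

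Other solvers are fast in parallel under other restrictions. The BPX preconditioner [4] is applied in time $O(\log n)$, but its condition number depends on the contrast. Parallel nested dissection [17] takes time $O(\log^3n)$ and superlinear work. For graph Laplacians with arbitrary weights, nearly linear work is possible in time $O(\log^2n\,\log\log n\,\log(1/\varepsilon))$ [18, 19]. Only time $\Omega(\log n)$ is forced by the global dependence of the solution on the data [24].

Our main result, Theorem 6.4, attains this lower bound, setup included. It applies to lattice matrices for which a robust two-level method with boundedly many coarse vectors per subdomain exists at every scale (Definition 2.5). To our knowledge, no earlier robust multilevel method has been proved to have linear work and logarithmic parallel time. As in [2], the spectral bound itself is unconditional (Theorem 5.2). The assumption only controls the cost.

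The main obstacle is the following. A time budget of $O(\log n)$ leaves constant time per level. A coarsening step of constant cost loses a constant factor in stability, and these factors multiply. More accurate steps make the losses summable, but they are too slow. We therefore separate two activities.

* Coarse *degrees of freedom* are selected level after level by eigenproblems of bounded order. They are never revised.
* Coarse *basis functions* are recomputed concurrently over windows of $2^p$ levels, with loss $O(2^{-p})$ and in time $O(2^p)$.

Each eigenproblem relies on short windows for recent levels and on long windows for old ones. The total loss stays bounded, and long windows finish before they are needed.

Several ingredients are borrowed. The inheritance of local SPSD matrices is from [2]. Polynomial smoothing of coarse bases goes back to smoothed aggregation [5, 22]; see also [12]. Compressing boxes one after another resembles recursive skeletonization [16], and our dyadic schedule resembles relaxed multiplication [10]. Many hierarchical iterations are merged in [11, 15] in order to reduce data movement.

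Section 2 collects preliminary lemmas and defines the class of matrices. Section 3 describes one coarsening step, and section 4 the windows. The spectral bound is proved in section 5 and the complexity in section 6. Section 7 gives a high-contrast example and the lower bound.

**Context and notation.** Let $\Lambda=\{0,\dots,D-1\}^d$ with $D\ge2$. Each unknown is placed at a site of $\Lambda$. A site carries at most $m_0$ unknowns, and $D^d\le m_0n$. Distances are taken in the maximum norm, and $B(z,r)$ is a closed ball. We are given
$$A=\sum_{e\in\Lambda}A_e,\tag{1.1}$$
where $A_e$ is SPSD and involves only unknowns in $B(e,1)$. Conforming finite element matrices of fixed degree on quasi-uniform meshes of a fixed domain take this form once the elements are sorted into cubes.

We write $|u|_U^2=\sum_{e\in U}u^TA_eu$ and $\|u\|=|u|_\Lambda$. Operator norms, adjoints, and orthogonal projections on $\mathbb R^n$ refer to $\|\cdot\|$. A family of vectors or subspaces has *overlap* $\mu$ if each $B(e,1)$ meets at most $\mu$ of their supports. A matrix whose rows and columns are placed at sites has *reach* $r$ if it only couples sites at distance at most $r$.

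The coarsening ratio $\lambda$ is a power of two, fixed in section 5. Let $H_j=\lambda^j$, and let $L$ be the least integer with $H_L\ge D$. The finest level is 0. The *cells* of level $j$ are the sets $Q=z+\{0,\dots,H_j-1\}^d$ with $z\in H_j\mathbb Z^d$, and $n_j$ of them meet $\Lambda$. We denote by $Q^{+r}$ the set of lattice points within distance $r$ of $Q$. The one-level Schwarz norm of level $j$ is given by
$$\sigma_j(v)^2=\min\Big\{\sum_Q\|v_Q\|^2:\ v=\sum_Qv_Q,\ \operatorname{supp}v_Q\subset Q^{+2H_j}\Big\},$$
where $Q$ runs over the cells of level $j$.

An algorithm is a circuit with gates of bounded fan-in. Its *work* is the number of gates, and its *parallel time* is its depth. A gate performs an exact arithmetic operation, a comparison, a selection, or a dense factorization or eigendecomposition of bounded order. The letter $C$ denotes constants that depend only on $d$ and on a threshold $\tau\ge1$, and **not on $\lambda$**. Constants in $O(\cdot)$ may also depend on $\lambda$, $m_0$, and the number $k$ of Definition 2.5.

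## 2. Background

The first three lemmas are standard. The second is a form of [2, Lemma 2.5].

**Lemma 2.1.** *If the vectors $v_i$ have overlap $\mu$, then $\|\sum v_i\|^2\le\mu\sum\|v_i\|^2$. If subspaces have overlap $\mu$, the sum of the orthogonal projections onto them is at most $\mu I$. Moreover, $\|v\|^2\le7^d\sigma_j(v)^2$.*

*Proof.* Apply the Cauchy–Schwarz inequality to each $A_e$. The second claim is the adjoint form of the first, and the third is a special case. □

**Lemma 2.2.** *Let $\mathcal G$ and $\mathcal N$ be SPSD quadratic forms, and let $\tau'>0$. Their generalized eigenproblem yields a projection $\pi$ such that $\mathcal G(\pi c)\le\tau'\mathcal N(c)$ for all $c$. If $\mathcal G\le\tau'\mathcal N$ on a subspace of codimension $s$, then $\operatorname{rank}(I-\pi)\le s$.*

*Proof.* Diagonalize both forms by one congruence. Let $\pi$ retain the coordinates on which $\mathcal G\le\tau'\mathcal N$. Every nonzero vector in the span of the other coordinates violates this inequality. □

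**Lemma 2.3.** *Let $\Pi_i$ be the orthogonal projections onto subspaces $\mathcal Y_i$ of overlap $\mu$. Set $T=\mu^{-1}\sum\Pi_i$ and $F=(I-T)^N$. Then $0\le F\le I$, and the following hold.*

1. *For $y_i\in\mathcal Y_i$, we have $\|F\sum y_i\|^2\le\frac{\mu}{2N}\sum\|y_i\|^2$.*
2. *For every $g$, we have $(I-F)g=\sum y_i$ with $y_i\in\mathcal Y_i$ and $\sum\|y_i\|^2\le N^2\|g\|^2$.*

*Proof.* By Lemma 2.1, $0\le T\le I$. For every $g$,
$$\Big\langle F\sum y_i,g\Big\rangle=\sum\langle y_i,\Pi_iFg\rangle\le\Big(\sum\|y_i\|^2\Big)^{1/2}\big(\mu\langle TFg,Fg\rangle\big)^{1/2},$$
and $x(1-x)^{2N}\le1/(2N)$ on $[0,1]$. For the second claim, take $y_i=\mu^{-1}\Pi_i\sum_{s<N}(I-T)^sg$. □

The next lemma shows that a poor splitting at a fine scale gives a good one at a much coarser scale.

**Lemma 2.4.** *Let $v=\sum_i\sum_sv_{i,s}$. Suppose that, for each $i$, the family $(v_{i,s})_s$ has overlap $\mu_i$ and supports of diameter at most $r_i$, where $1\le r_i\le H_j$. Then, with $C_*$ depending only on $d$,*
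$$\sigma_j(v)\le C_*\Big(\|v\|+\sum_i\frac{r_i}{H_j}\Big(\mu_i\sum_s\|v_{i,s}\|^2\Big)^{1/2}\Big).$$

*Proof.* Let $\alpha_z$, $z\in H_j\mathbb Z^d$, be the multilinear hat functions. Choose a site $x_{i,s}$ in the support of each nonzero $v_{i,s}$, and set $v_z=\sum_{i,s}\alpha_z(x_{i,s})v_{i,s}$. These vectors sum to $v$, and $v_z$ is supported in $B(z,2H_j)$. For each $e$,
$$v_z=\alpha_z(e)v+\sum_{i,s}\big(\alpha_z(x_{i,s})-\alpha_z(e)\big)v_{i,s}.$$
Only vectors whose support meets $B(e,1)$ contribute to $|v_z|_{\{e\}}$, and their coefficients in the last sum are at most $2dr_i/H_j$ in modulus. Hence
$$|v_z|_{\{e\}}\le|v|_{\{e\}}+\sum_i\frac{2dr_i}{H_j}\Big(\mu_i\sum_s|v_{i,s}|_{\{e\}}^2\Big)^{1/2}.$$
For each $e$, the left-hand side is nonzero for at most $7^d$ points $z$. Minkowski's inequality over the pairs $(z,e)$ completes the proof. □

### 2.1. Matrices with bounded local coarse spaces

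**Definition 2.5.** The splitting (1.1) has *$(\tau,k)$-bounded local coarse spaces* if, for every $h=1,2,4,\dots$, there are matrices $\chi_z\in\mathbb R^{n\times n}$, $z\in h\mathbb Z^d$, such that

* $\sum_z\chi_z=I$, and the nonzero rows and columns of $\chi_z$ lie in $B(z,3h)$;
* $\|\chi_zu\|^2\le\tau|u|^2_{B(z,3h)}$ for all $u$ in a subspace $\mathcal U_z$ of codimension at most $k$.

For diagonal $\chi_z$, this says that each two-level GenEO eigenproblem has at most $k$ eigenvalues above $\tau$. The partition of unity may be adapted to the coefficients, as in [9], and it need not be diagonal. No relation between different scales is required. The algorithm uses neither $\chi_z$ nor $\mathcal U_z$.

## 3. Coarse spaces from eigenproblems of bounded order

Level $j$ will have a coordinate space $\mathcal C_j$, whose coordinates are placed on $H_j\mathbb Z^d\cap\Lambda$, and a restriction $\Phi_j:\mathbb R^n\to\mathcal C_j$. We start from $\mathcal C_0=\mathbb R^n$ and $\Phi_0=I$. Several prolongations will be paired with the same restriction, and they need not be injective.

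Set $k_c=3^d$ and $\rho=4k_c+2$. Let $\gamma$ be the least power of two with $\gamma\ge8k_c$. In this section $H=H_j$ and $h=H/\gamma$, and we assume $\lambda\ge\gamma$.

**Definition 3.1.** A prolongation $\Psi:\mathcal C_{j-1}\to\mathbb R^n$ is *admissible for level $j$* if $\Psi$ and $\Phi_{j-1}$ have reach $h$, and $J=\Psi\Phi_{j-1}$ satisfies
$$\|J\|\le2,\qquad\sigma_j(u-Ju)\le4C_*\|u\|\quad\text{for all }u.$$

The coarsening step uses two kinds of data: the local SPSD forms $c\mapsto|\Psi c|_Q^2$ on the cells of level $j-1$, and the matrix $\Theta=\Phi_{j-1}\Psi$. The latter lets us apply Definition 2.5 to $A$ itself, so that the coarse matrices need not satisfy it.

Color the cells of level $j$ with $t=1,\dots,k_c$ according to $z/H$ modulo 3. For each color, the sets $Q^*=Q^{+H}$ partition $\mathbb Z^d$. Let
$$\Omega_0=\emptyset,\qquad\Omega_t=\bigcup_{\operatorname{color}(Q)\le t}Q^{+8h(k_c-t)}.$$
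Thus $\Omega_{k_c}=\mathbb Z^d$. We define matrices $R_t$ on $\mathcal C_{j-1}$, starting from $R_0=I$.

For a cell $Q$ of color $t$, let $X_Qc$ minimize $\|\Psi y\|$ among the vectors $y$ that are supported in $Q^*$ and agree with $c$ on $\Omega_t\cap Q^*$. We take the minimizer of least Euclidean norm, which is linear in $c$. Apply Lemma 2.2 to
$$\mathcal G_Q(c)=\|\Psi X_Q\Theta R_{t-1}c\|^2,\qquad\mathcal N_Q(c)=|\Psi R_{t-1}c|^2_{Q^*},\qquad\tau'=4\cdot63^d\tau.\tag{3.1}$$
The resulting projection $\pi_Q$ is taken to act only on the nearby coordinates on which these forms depend. Set
$$Y_Q=X_Q\Theta R_{t-1}\pi_Q,\qquad R_t=\Theta R_{t-1}-\sum_{\operatorname{color}(Q)=t}Y_Q.\tag{3.2}$$

Finally, take a rank factorization of the block of rows of $R_{k_c}$ in each cell, and place the new coordinates at the corner $z$ of that cell. This defines $\mathcal C_j$ and a factorization $R_{k_c}=V_j\varphi_j$, with $V_j$ block diagonal. We put
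$$\Phi_j=\varphi_j\Phi_{j-1},\qquad\Xi_j=\Psi V_j,\qquad K_j=\Xi_j\Phi_j.$$

**Proposition 3.2.** *Let $\Psi$ be admissible for level $j$. Then $\Phi_j$ has reach $\rho H_j$ and $\Xi_j$ has reach $2H_j$. For a constant $C_0=C_0(d,\tau)\ge1$,*
$$\|K_j\|\le C_0,\qquad\sigma_j(u-K_ju)\le C_0\|u\|\quad\text{for all }u.\tag{3.3}$$

*Proof.* If $R_{t-1}$ has reach $r$, the forms (3.1) involve only coordinates within $r+2h$ of $Q^*$. Hence $R_t$ has reach $r+4H$, and the claims on the reach follow.

Let $c=\Phi_{j-1}u$ and $u_t=\Psi R_tc$, so that $u_0=Ju$ and $u_{k_c}=K_ju$. Since $\Psi\Theta=J\Psi$, equation (3.2) and Lemma 2.2 give
$$u_t=Ju_{t-1}-\sum_Q\Psi Y_Qc,\qquad\sum_Q\|\Psi Y_Qc\|^2\le\tau'\sum_Q|u_{t-1}|^2_{Q^*}=\tau'\|u_{t-1}\|^2,$$
where $Q$ has color $t$. The vector $\Psi Y_Qc$ is supported in $Q^{+2H}$. Lemma 2.1 therefore gives $\|u_t\|\le C\|u_{t-1}\|$, and so $\|u_t\|\le C\|u\|$ for all $t\le k_c$. Moreover,
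$$u-K_ju=(I-J)u+\sum_{t=1}^{k_c}\Big((I-J)u_{t-1}+\sum_{\operatorname{color}(Q)=t}\Psi Y_Qc\Big).$$
Admissibility bounds $\sigma_j$ of the terms that contain $I-J$. The other terms are already split into local pieces. □

**Proposition 3.3.** *Suppose in addition that Definition 2.5 holds. Then $\mathcal C_j$ has at most $\nu$ coordinates per site, where $\nu$ depends only on $d$ and $k$.*

*Proof.* Let $\nu_0=0$ and $\nu_t=5^d\nu_{t-1}+(3\gamma)^dk$. We prove by induction that, for every cell $Q'$, the rows of $R_t$ in $\Omega_t\cap Q'$ have rank at most $\nu_t$. The result follows with $\nu=\nu_{k_c}$.

The cell $Q'$ lies in $Q^*$ for exactly one $Q$ of color $t$. On $\Omega_t\cap Q^*$, the rows of $R_t$ are those of $\Theta R_{t-1}(I-\pi_Q)$. By Lemma 2.2, it suffices to prove $\mathcal G_Q\le\tau'\mathcal N_Q$ on a subspace of codimension at most $\nu_t$.

Take the matrices $\chi_z$ of scale $h$, and set $\theta_z=\Phi_{j-1}\chi_z\Psi$. Then $\sum\theta_z=\Theta$, and the nonzero rows and columns of $\theta_z$ lie in $B(z,4h)$. Let $\mathcal Z=h\mathbb Z^d\cap Q^{+8h(k_c-t)+4h}$, which has at most $(3\gamma)^d$ points. Consider the vectors $c$ for which $c'=R_{t-1}c$ satisfies
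$$c'=0\ \text{ on }\Omega_{t-1}\cap Q^{+2H},\qquad\Psi c'\in\mathcal U_z\ \text{ for all }z\in\mathcal Z.$$
By induction, they form a subspace of codimension at most $\nu_t$.

For such a vector, let $y=\sum_{z\in\mathcal Z}\theta_zc'$. It is supported in $Q^{+8hk_c}\subset Q^*$, and it equals $\Theta c'$ on $Q^{+8h(k_c-t)}$. Any other point $x$ of $\Omega_t\cap Q^*$ comes from a cell of smaller color. Then $B(x,8h)\subset\Omega_{t-1}\cap Q^{+2H}$, so $y$ and $\Theta c'$ both vanish at $x$. Thus $y$ competes in the minimization that defines $X_Q\Theta c'$, and
$$\mathcal G_Q(c)\le\Big\|J\sum_{z\in\mathcal Z}\chi_z\Psi c'\Big\|^2\le4\cdot9^d\tau\sum_{z\in\mathcal Z}|\Psi c'|^2_{B(z,3h)}\le4\cdot63^d\tau\,|\Psi c'|^2_{Q^*}.\qquad\square$$

On the last level we simply set $\mathcal C_L=\{0\}$ and $K_L=0$. Then (3.3) holds because one cell contains $\Lambda$.

## 4. Partitioning the levels into windows

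The prolongation $\Xi_j$ need not be admissible for level $j+1$, since (3.3) only bounds $\|K_j\|$ by $C_0$. In this section we replace $\Xi_j$ by better prolongations, keeping $\Phi_j$ fixed.

### 4.1. Windows and chains

A *window* of *index* $p\ge0$ is a pair $\omega=(j,p)$ such that $1\le j\le L$, $2^p$ divides $j$, and either $p=0$ or $j>2^p$. It covers the levels from $a=j-2^p$ to $j$.

If $a>0$, the *parent* of $\omega$ is the window $(a,q)$ with the largest index $q\le p+1$. If $a=0$, the parent is a formal *root*. The *chain* of $\omega$ consists of $\omega$, its parent, the parent of its parent, and so on, without the root. Its windows cover the levels from 0 to $j$ consecutively.

**Lemma 4.1.** *A chain contains at most four windows of each index. If $(j,p)$ is a window and $j-2^p\le l<j$, then following parents from any window that ends at $l$ leads to one that ends at $j-2^p$, or to the root when $j=2^p$.*

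*Proof.* Write $a=2^pm$ and follow parents.

* If $m\ge3$ is odd, the parent has index $p$ and an even value of $m$.
* If $m\ge4$ is even, the parent has index $p+1$.
* If $m=2$, the parent has index $p$ and $m=1$.
* If $m=1$, the parent has index $p-1$ and $m=1$, except for $p=0$, when it is the last window $(1,0)$.

Each index therefore occurs at most twice with $m\ge2$, once with $m=1$, and once with $m=0$. For the second claim, a dyadic interval that ends strictly inside another dyadic interval is contained in it. □

### 4.2. Smoothing over a window

Fix $\omega=(j,p)$, and write $a=j-2^p$ and $w=2^p$. We assume that $\lambda\ge\rho$ and that the conclusions of Proposition 3.2 hold on all levels up to $j$.

For $m<m'$, let $M_{m,m'}=\Phi_m\Xi_{m'}$. It has reach $3H_{m'}$. For every dyadic interval $[a,j]$ and $a\le l<j$, define $Z_l^{[a,j]}:\mathcal C_l\to\mathcal C_a$ by bisection. If $j=a+1$, it is the identity. Otherwise, with $m=(a+j)/2$,
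$$Z_l^{[a,j]}=Z_l^{[a,m]}\quad(l<m),\qquad Z_l^{[a,j]}=M_{a,m}Z_l^{[m,j]}\quad(l\ge m).$$
The matrix $Z_l=Z_l^{[a,j]}$ has reach $6H_l$. There are levels $m_1<\dots<m_s$, with $s\le p$, such that
$$Z_l\Phi_l=\Phi_aK_{m_1}\cdots K_{m_s}.\tag{4.1}$$

**Lemma 4.2.** *For every $v\in\mathbb R^n$ there are vectors $v_l$, $a\le l<j$, such that*
$$\Phi_av=\sum_lZ_l\Phi_lv_l,\qquad\sum_l\sigma_{l+1}(v_l)^2\le(1+7^dC_0^2)^p\,\sigma_j(v)^2.$$

*Proof.* For $p=0$, take $v_a=v$. Otherwise,
$$\Phi_av=\Phi_a(v-K_mv)+M_{a,m}\Phi_mv.$$
Use induction on $[a,m]$ for $v-K_mv$, and on $[m,j]$ for $v$. By (3.3) and Lemma 2.1, $\sigma_m(v-K_mv)^2\le7^dC_0^2\sigma_j(v)^2$. □

The constant is polynomial in the number $w$ of levels because (3.3) compares every level directly with the finest one.

Let $\Psi:\mathcal C_a\to\mathbb R^n$ be a prolongation of reach $r\le H_j$, and suppose that $J=\Psi\Phi_a$ satisfies $\|J\|\le2$. For $a\le l<j$, let $\widehat H_l$ be the least power of $\lambda$ that is at least $\max(H_{l+1},r)$. Then $\widehat H_l\le H_j$. For each cell $Q$ of side $\widehat H_l$, define
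$$\mathcal Y_{l,Q}=\{\Psi Z_lc:\ c\in\mathcal C_l,\ \operatorname{supp}c\subset Q^{+3\widehat H_l}\}.$$
Its members are supported in $Q^{+10\widehat H_l}$, so these spaces together have overlap $\mu=23^dw$. Let $T_\omega$ and $F_\omega=(I-T_\omega)^{N_p}$ be the operators of Lemma 2.3 for this family. We set
$$\Psi_\omega=F_\omega\Psi M_{a,j},\qquad J_\omega=\Psi_\omega\Phi_j=F_\omega JK_j.\tag{4.2}$$

These objects can be handled in coordinates. Let $\widehat A=\Psi^TA\Psi$. For each $Q$, take the principal submatrix of $Z_l^T\widehat AZ_l$ on $Q^{+3\widehat H_l}$. Choose a symmetric matrix that inverts it on its range, and extend that matrix by zero. Let $S_l$ be $\mu^{-1}$ times the sum of these matrices, and put
$$S_\omega=\sum_lZ_lS_lZ_l^T,\qquad P_\omega=(I-S_\omega\widehat A)^{N_p}M_{a,j}.\tag{4.3}$$
Then $T_\omega=\Psi S_\omega\Psi^TA$ and $\Psi_\omega=\Psi P_\omega$.

**Proposition 4.3.** *There are a number $\beta\ge21$ and integers $N_p\le\beta^{p+1}$, depending only on $d$ and $\tau$, for which the following hold.*

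1. *$P_\omega$ and $\Psi_\omega$ have reach $\beta^{p+1}H_j$.*
2. *$\|F_\omega J-J_\omega\|\le2^{-p-4}$.*
3. *For every $u$, $(J-J_\omega)u$ is a sum of vectors $y_i$ of overlap $\mu$, with supports of diameter at most $\beta H_j$, such that $(\mu\sum\|y_i\|^2)^{1/2}\le\beta^{p+1}\|u\|$.*

*Proof.* Apply Lemma 4.2 to $v=u-K_ju$, and split each $v_l$ optimally on level $l+1$. For each cell $Q$ of side $\widehat H_l$, let $v_{l,Q}$ be the sum of the pieces that belong to cells contained in $Q$. Then $\sum_Q\|v_{l,Q}\|^2\le7^d\sigma_{l+1}(v_l)^2$. Since $\Phi_l$ has reach $\rho H_l\le H_{l+1}$, the vector $y_{l,Q}=\Psi Z_l\Phi_lv_{l,Q}$ lies in $\mathcal Y_{l,Q}$. By (4.1), $\|y_{l,Q}\|\le2C_0^p\|v_{l,Q}\|$. Together with (3.3), this gives
$$J(u-K_ju)=\sum_{l,Q}y_{l,Q},\qquad\sum_{l,Q}\|y_{l,Q}\|^2\le C^{p+1}\|u\|^2.\tag{4.4}$$

Since $F_\omega J-J_\omega=F_\omega J(I-K_j)$, Lemma 2.3(1) proves the second claim for some $N_p\le C^{p+1}$. The third claim follows from (4.4), Lemma 2.3(2), and the identity
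$$J-J_\omega=J(I-K_j)+(I-F_\omega)JK_j.$$
Finally, $S_\omega$, $\widehat A$, $M_{a,j}$, and $\Psi$ all have reach $CH_j$. Hence $P_\omega$ and $\Psi_\omega$ have reach $CN_pH_j$. None of these constants depends on $\lambda$ or $r$. □

## 5. The multilevel preconditioner

We can now fix $\lambda=\lambda(d,\tau)$ as a power of two such that
$$\lambda\ge\gamma\max(\rho,\beta^2),\qquad4\sum_{q\ge0}\beta^{q+2}\lambda^{-\max(1,\,2^{q-1})}\le1.\tag{5.1}$$

A window $\omega=(j,p)$ stores $P_\omega$, the matrix $\Theta_\omega=\Phi_j\Psi_\omega$, and the local SPSD matrices
$$\widetilde A_{\omega,Q}=\sum_{e\in Q}\Psi_\omega^TA_e\Psi_\omega$$
for the cells $Q$ of level $j$. The root has $\Psi=J=\Theta=I$. If $\omega'$ is the parent of $\omega$, then
$$\widetilde A_{\omega,Q}=\sum_{Q'\subset Q}P_\omega^T\widetilde A_{\omega',Q'}P_\omega,\qquad\Theta_\omega=\varphi_j\cdots\varphi_{a+1}\Theta_{\omega'}P_\omega.\tag{5.2}$$
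The first formula is the inheritance rule of [2, Proposition 5.1]. The setup never forms $\Psi_\omega$, $\Xi_j$, or $\Phi_j$ on the finest level.

> **Algorithm 5.1** (setup)
>
> **Require:** the matrices $A_e$ and the threshold $\tau$.
>
> **Ensure:** the matrices $Z_l$, $S_l$, $\widehat A$, and $P_\omega$ of every window.
>
> Start each of the following tasks as soon as its inputs are available.
>
> * *Coarsening task $j$, for $1\le j<L$.* Compute $V_j$ and $\varphi_j$ as in section 3, using the prolongation of the parent of $(j,0)$.
> * *Window task $\omega=(j,p)$.* Compute (4.3) and (5.2), using the prolongation of the parent of $\omega$ and $r=\beta^{p+2}H_a$.

Let $\omega_1,\dots,\omega_g$ be the chain of $(L,0)$, listed from fine to coarse. The preconditioner $M^{-1}$ is the symmetric V-cycle along this chain. On window $\omega_i$, with right-hand side $f$, it does the following.

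1. Take $N_p$ steps of $y\leftarrow y+S_{\omega_i}(f-\widehat Ay)$, starting from zero.
2. If $i<g$, apply the cycle on $\omega_{i+1}$ to $P_{\omega_i}^T(f-\widehat Ay)$, and add $P_{\omega_i}$ times the result to $y$.
3. Take $N_p$ further steps.

**Theorem 5.2.** *For every SPD matrix of the form (1.1), each prolongation used by a coarsening task is admissible, $M^{-1}$ is SPD, and the spectrum of $M^{-1}A$ lies in $[3/4,1]$.*

*Proof.* Define $E_\omega=F_\omega E_{\omega'}$, where $\omega'$ is the parent of $\omega$, and $E=I$ at the root. Then $\|E_\omega\|\le1$. We prove by induction on $j$ that Propositions 3.2 and 4.3 apply, and that every window $\omega$ ending at $j$ satisfies
$$\|E_\omega-J_\omega\|\le\sum_{(i,q)\text{ in the chain of }\omega}2^{-q-4}\le\frac12.\tag{5.3}$$
The last inequality follows from Lemma 4.1. In particular, (5.3) implies $\|J_\omega\|\le2$.

Assume these statements below level $j$. The parent of $(j,p)$ has index at most $p+1$, so its prolongation has reach
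$$\beta^{p+2}H_a\le H_j/\gamma.\tag{5.4}$$
Here we used (5.1) and $p+2\le2^{p+1}$. Also, $\Phi_{j-1}$ has reach $\rho H_{j-1}\le H_j/\gamma$.

Let $J$ belong to the parent of $(j,0)$. Then $I-J$ is the sum of the differences $J_{\omega'}-J_\omega$ over the chain of that parent. A window $\omega=(i,q)$ of this chain is itself the parent of a window that has index at least $q-1$ and ends no later than $j$. Hence $j-i\ge\max(1,2^{q-1})$. Proposition 4.3(3), Lemmas 2.4 and 4.1, and (5.1) now give
$$\sigma_j(u-Ju)\le C_*\Big(3+4\sum_{q\ge0}\beta^{q+2}\lambda^{-\max(1,2^{q-1})}\Big)\|u\|\le4C_*\|u\|.$$
This proves admissibility, so Proposition 3.2 applies on level $j$. By (5.4), Proposition 4.3 applies to all windows ending at $j$. The identity
$$E_\omega-J_\omega=F_\omega(E_{\omega'}-J_{\omega'})+(F_\omega J_{\omega'}-J_\omega)$$
gives (5.3) and completes the induction.

For $\omega=(L,0)$ we have $J_\omega=0$, because $K_L=0$. Thus $\|E_\omega\|\le1/2$. By (4.3), the error operator of the V-cycle is
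$$I-M^{-1}A=F_{\omega_1}\cdots F_{\omega_g}F_{\omega_g}\cdots F_{\omega_1}=E_\omega^*E_\omega.$$
It is self-adjoint, with spectrum in $[0,1/4]$. □

## 6. Parallel complexity

A window of $w$ levels requires $w^{O(1)}$ multilevel iterations, yet its task must finish in time $O(w)$. We first show how to evaluate these iterations exactly within that time.

### 6.1. Evaluating many iterations in one sweep

**Lemma 6.1.** *Let $W$ be the weight matrix of a directed acyclic graph. Each node has a level $l\in[a,a+w]$ and a site in $H_l\mathbb Z^d\cap\Lambda$. Suppose that, for some $m\ge w+1\ge2$,*

* *every path has fewer than $m$ edges;*
* *each site carries at most $m$ nodes of each level;*
* *each edge joins equal or adjacent levels and has length at most $mH_l$, where $l$ is the larger of the two levels.*

*Then $(I-W)^{-1}f$ can be computed from $W$ and $f$ in time $O(w+\log^2m)$ with work $n_am^{O(1)}$.*

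*Proof.* Collect the levels, from fine to coarse, into $G$ groups of at most $\lceil\log_2m\rceil$ consecutive levels, with $G=O(1+w/\log m)$. Then $W$ is block tridiagonal. For a formal variable $t$, block elimination of $I-tW$ produces the inverse pivots
$$U_g=(I-B_g)^{-1},\qquad B_g=tW_{gg}+t^2W_{g,g-1}U_{g-1}W_{g-1,g},$$
where the last term is absent for $g=1$.

An entry of $U_g$ is the generating polynomial of the paths that join two nodes of group $g$ without entering a higher group. It has degree less than $m$. It vanishes unless the two nodes are within $m^2H_l$, where $l$ is the top level of the group. Two adjacent groups span a ratio $m^{O(1)}$ of scales. Hence all matrices below have $m^{O(1)}$ nonzero entries per row, and one product of such polynomial matrices takes time $O(\log m)$ and work $n_am^{O(1)}$.

Let a superscript $q$ denote truncation modulo $t^{2^q}$. Then $U_g^0=I$, and Newton's formula for reciprocals of power series [14] gives
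$$U_g^q\equiv U_g^{q-1}\big(2I-(I-B_g^q)U_g^{q-1}\big)\pmod{t^{2^q}}.$$
Thus $U_g^q$ is obtained from $U_g^{q-1}$ and $U_{g-1}^q$ by a bounded number of products. All pairs $(g,q)$ with the same sum can be treated simultaneously. The $U_g$ are therefore known exactly after $O(G+\log m)$ rounds.

Now set $t=1$. Forward and backward substitution require $O(G)$ further products. The total time is $O((G+\log m)\log m)=O(w+\log^2m)$. □

**Corollary 6.2.** *Suppose that $\mathcal C_a,\dots,\mathcal C_{a+w-1}$ have $O(1)$ coordinates per site. Let $\widehat A$ have reach $mH_a$, and let $Z_l:\mathcal C_l\to\mathcal C_a$ and $S_l:\mathcal C_l\to\mathcal C_l$ have reach $mH_l$, where $m\ge2$. Consider $s$ steps of the form*
$$y\leftarrow y+\sum_lZ_lS_lZ_l^T(f-\widehat Ay),$$
*each using a prescribed subset of the levels. Their result can be computed, from any initial vector, in time $O(w+\log^2(msw))$ with work $n_a(msw)^{O(1)}$.*

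*Proof.* Write the steps as a graph of linear combinations. For a coordinate $\xi$ of $\mathcal C_l$, compute the entry $\xi$ of $Z_l^T(f-\widehat Ay)$ through partial sums over the cells of levels $a,a+1,\dots,l$ within reach of $\xi$. To apply $Z_l$, copy the value at $\xi$ down through the same cells, and multiply by the entries of $Z_l$ on level $a$. In each step, a cell receives $m^{O(1)}w$ nodes and the paths grow by $O(w)$ edges. Lemma 6.1 therefore applies with parameter $(msw)^{O(1)}$. □

### 6.2. Cost of the setup and of the solve

From now on, Definition 2.5 is assumed. By Proposition 3.3 and Theorem 5.2, every level has $O(1)$ coordinates per site. We pad with zeros so that the circuit does not depend on the entries of $A$.

**Proposition 6.3.** *There is a constant $c=O(1)$ such that coarsening task $j$ takes time at most $c$, and window task $(j,p)$ takes time at most $c2^p$. Their work is $O(n_{j-1})$ and $n_a2^{O(p+1)}$, respectively.*

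*Proof.* A coarsening task has $k_c$ rounds. In each round, every cell works on $O(1)$ coordinates.

Consider a window task, and write $w=2^p$. Every matrix that we form maps between two levels $l,l'\in[a,j]$ and has reach $2^{O(p+1)}H_{\max(l,l')}$. It therefore has $n_a2^{O(p+1)}$ entries. The matrix $S_\omega$ is kept in the factored form (4.3). The task has four stages.

*Transfers.* Let $[m,m']\subset[a,j]$ be dyadic. By Lemma 4.1,
$$M_{m,m'}=\Theta_{\eta_0}P_{\eta_1}\cdots P_{\eta_s}V_{m'}.$$
Here $\eta_0,\dots,\eta_s$ are consecutive ancestors of $(m',0)$, the first of them ends at $m$, and $s\le4(p+1)$. Their indices are at most $p+1$. Each $Z_l$ is a product of at most $p$ such matrices. Multiplying from left to right, every row has $2^{O(p+1)}$ nonzero entries. All transfers are thus formed, concurrently, in time $O((p+1)^2)$.

*Local inverses.* The products $Z_l^T\widehat AZ_l$ involve sums of $2^{O(w)}$ terms and take time $O(w)$. The blocks $G$ to be inverted have order $2^{O(p+1)}$. Their powers and characteristic polynomials are computed in time $O((p+1)^2)$, with work polynomial in the order, by Csanky's algorithm [6]. After removing the factors $t$, write the characteristic polynomial as $t^q+a_1t^{q-1}+\dots+a_q$ with $a_q\ne0$. Then
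$$-a_q^{-1}\big(G^{q-1}+a_1G^{q-2}+\dots+a_{q-1}I\big)$$
inverts $G$ on its range, as in [7]. For $G=0$ we take zero.

*Smoothing.* Divide the columns of $M_{a,j}$ into $2^{O(p+1)}$ classes, so that the sites within a class are more than $2\beta^{p+1}H_j$ apart. Apply Corollary 6.2, with $f=0$ and $s=N_p$, to the sum of the columns in each class. The corresponding columns of $P_\omega$ have disjoint supports and can be read off. This takes time $O(w+(p+1)^2)$.

*Inheritance.* The sums in (5.2) take time $O(w)$. Each of the $w$ multiplications by a matrix $\varphi_l$ takes time $O(1)$.

Each stage has work $n_a2^{O(p+1)}$, and $(p+1)^2=O(2^p)$. □

**Theorem 6.4.** *Let the SPD matrix (1.1) have $(\tau,k)$-bounded local coarse spaces, with $\tau$ and $k$ given. In the model of section 1, the following hold with constants that depend only on $d$, $m_0$, $\tau$, and $k$.*

1. *The preconditioner of Theorem 5.2 is constructed with work $O(n)$ in parallel time $O(\log n)$. It is applied within the same bounds.*
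2. *For $0<\varepsilon\le1/4$, a vector $\widetilde x$ with $\|\widetilde x-A^{-1}b\|\le\varepsilon\|A^{-1}b\|$ is computed from the $A_e$ and $b$ with work $n(\log(n/\varepsilon))^{O(1)}$ in parallel time*
$$O\big(\log n+(\log\log(1/\varepsilon))^2\big).$$

*In particular, every fixed inverse polynomial accuracy is reached in time $O(\log n)$.*

*Proof.* We claim that coarsening task $j$ ends by time $3cj$, and window task $(j,p)$ by time $3cj+c2^p$. We use induction on $j$.

Coarsening task $j$ needs only the parent of $(j,0)$, whose index is at most 1. It therefore ends by time $3c(j-1)+2c+c=3cj$.

Window task $(j,p)$ needs coarsening tasks $m'\le j$ and the ancestors of the windows $(m',0)$. All of these have ended by time $3cj$. It also needs its own parent, which ends by time
$$3c(j-2^p)+c2^{p+1}\le3cj.$$
This proves the claim. The setup ends by time $4cL=O(\log n)$.

A window that starts at $a$ has $2^p\le\max(a,1)$. Moreover, $n_a\le2^dD^d\lambda^{-ad}$ for $a<L$. The total work is therefore at most
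$$\sum_{a<L}n_a(a+2)^{O(1)}=O(n).$$

In the V-cycle, evaluate each block of $N_p$ steps by Corollary 6.2. Including its transfers, a window then costs time $O(2^p)$ and work $n_a2^{O(p+1)}$. The lengths of the windows in the chain sum to $L$, which proves the first statement.

By Theorem 5.2, $\lceil\log_4(1/\varepsilon)\rceil$ V-cycles reach accuracy $\varepsilon$. On the finest level, they amount to $L^{O(1)}\log(1/\varepsilon)$ steps
$$x\leftarrow x+\sum_l(\Psi Z_l)S_l(\Psi Z_l)^T(b-Ax),$$
where $l$ runs over one window of the final chain and $\Psi$ belongs to its parent. Each level $l<L$ occurs in exactly one of these windows. The matrices $\Psi Z_l$ and $S_l$ have reach $(L+1)^{O(1)}H_l$.

Form $\Psi Z_l$ explicitly, as a product of $O(\log(L+1))$ matrices with $(L+1)^{O(1)}$ entries per row. This takes time $O(\log^2(L+1))$ and work $n(L+1)^{O(1)}$. A single application of Corollary 6.2, with $a=0$ and $w=L$, then proves the second statement. □

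## 7. Test cases

### 7.1. High-contrast diffusion

Definition 2.5 does not limit the number of high-contrast features. Take any finite collection of closed axis-parallel cubes $\mathcal O$, of arbitrary sizes, whose concentric enlargements by the factor $3/2$ are disjoint. Let
$$u^TAu=\sum_{x\sim y}a_{xy}(u_x-u_y)^2+\sum_xc_xu_x^2,\tag{7.1}$$
where the first sum runs over the nearest-neighbor edges of $\Lambda$. The $c_x\ge0$ are not all zero, and they can represent boundary conditions. An edge with both ends in $\mathcal O$ has a weight $a_{\mathcal O}\ge1$, chosen arbitrarily for each cube. All other edges have weight 1. To obtain (1.1), assign each edge to one of its ends.

**Proposition 7.1.** *The matrices (7.1) satisfy Definition 2.5 with $\tau$ and $k$ depending only on $d$.*

*Proof.* Fix $h$, and call a cube *small* if its side is at most $h$. Let $\psi$ equal 0 on $[0,1]$ and increase linearly to 1 on $[1,3/2]$. On the enlargement of a small cube with center $o$ and half-side $s$, set
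$$g(x)=o+(x-o)\,\psi(|x-o|_\infty/s).$$
Elsewhere, set $g(x)=x$. The map $g$ is 4-Lipschitz, moves points by less than $h$, and is constant on each small cube.

Let $\chi_z$ be multiplication by $\alpha_z\circ g$, where $\alpha_z$ are the multilinear hat functions on $h\mathbb Z^d$. These matrices sum to $I$, and $\chi_z$ is supported in $U=\Lambda\cap B(z,2h)$. The increments of $\alpha_z\circ g$ vanish inside small cubes and are at most $4d/h$ elsewhere. The discrete product rule gives
$$\|\chi_zu\|^2\le2|u|^2_{B(z,3h)}+\frac{C_d}{h^2}\Big(\sum_{x\in U}u_x^2+\sum_{\mathcal O\text{ not small}}a_{\mathcal O}\sum_{x\in U\cap\mathcal O}u_x^2\Big).$$
The number of cubes that meet $U$ and are not small is bounded in terms of $d$. Require $u$ to have mean zero on $U$ and on each of the corresponding boxes $U\cap\mathcal O$. The discrete Poincaré inequality on boxes then bounds the last term by $C_d'|u|^2_{B(z,3h)}$. □

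Multiplying the individual weights by factors in $[1,\kappa]$ replaces $\tau$ by at most $\kappa\tau$.

### 7.2. Optimality of the parallel time

**Proposition 7.2.** *For each $D$ there is a matrix (7.1) for which any circuit that achieves relative energy error $1/2$ for all $b$ has work $\Omega(n)$ and parallel time $\Omega(\log n)$.*

*Proof.* Take no cubes, $c_0=1/(dD)$ at the origin, and $c_x=0$ elsewhere. Let $b$ be the unit vector at a site $y$. The solution has $x_0=dD$ and $\|x\|^2=dD+R$, where $R\le dD$ is the effective resistance between 0 and $y$. An output with $\widetilde x_0=0$ would satisfy
$$\|\widetilde x-x\|^2\ge c_0x_0^2=dD\ge\|x\|^2/2,$$
which is not accurate enough. For $b=0$, the output must vanish. Hence $\widetilde x_0$ depends on all $n$ entries of $b$, and bounded fan-in gives both claims. □

## 8. Conclusion

For lattice matrices with a local SPSD splitting, the existence of bounded two-level coarse spaces at every scale implies a multilevel preconditioner with optimal work and optimal parallel time, for both setup and application. The bounds do not involve the contrast, and the algorithm finds its coarse spaces without knowing the partitions of unity that justify them.

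The result is asymptotic and concerns exact arithmetic. The proofs give a very large coarsening ratio and very high smoothing degrees, and we have neither analyzed rounding errors nor run experiments. Strongly graded meshes, and matrices whose local coarse spaces grow with the scale, are not covered by the complexity bounds.
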